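# Cluster Points of Sequential Convex Approximations to Chance Constrained Programs: A Fritz John Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong, Yang and Zhang (2011) smooth a joint chance constraint with a parameter ε and solve the smoothed problem through a sequence of convex programs. Under their convexity, compactness and smoothness assumptions and a constraint qualification, cluster points of the iterates are Karush-Kuhn-Tucker (KKT) points of the smoothed problem when ε is small, and the KKT pairs of that problem approach those of the original one as ε decreases to zero. We prove both statements with one separation in the plane and one compact set. The proof also removes their requirement, in the second statement, that the deterministic feasible set be a polyhedron. Their theorem further asserts that the whole sequence converges when the objective is strictly convex. We show by a three-dimensional example that this clause is false, and we prove a corrected version.

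## 1 Introduction

A joint chance constrained program has the form

$$\text{(P)}\qquad \begin{array}{ll}\text{minimize} & h(x)\\ \text{subject to} & \Pr\{c_1(x,\xi)\le 0,\ldots,c_m(x,\xi)\le 0\}\ge 1-\alpha,\\ & x\in X,\end{array}$$

where $\xi$ is a random vector, $0<\alpha<1$, the set $X\subset\Re^d$ is compact and convex, and $h$ and the $c_i$ are convex in $x$. Its feasible set need not be convex. Hong et al. (2011) replace the probability by a difference of convex (DC) functions that depends on a parameter $\varepsilon>0$. They solve the resulting Problem $(\mathrm P_\varepsilon)$ by repeatedly linearizing the concave part, as in Smola et al. (2005).

Their main result consists of their Theorems 4 and 5.[^1] Under the smoothness assumptions and the constraint qualification recalled in Section 2, it makes three claims.

1. For small $\varepsilon$, the iterates are feasible, their objective values decrease to a limit, and their cluster points are KKT points of $(\mathrm P_\varepsilon)$.
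2. If $X$ is a polyhedron, the KKT pairs of $(\mathrm P_\varepsilon)$ approach those of (P) uniformly as $\varepsilon\searrow0$.
3. If $h$ is strictly convex and $\varepsilon$ is small, the whole sequence of iterates converges.

The original proof of the first claim verifies Slater's condition for the subproblems, obtains convergence of their feasible sets from metric regularity, and passes to minimizers by epi-convergence. The second claim has a separate proof, based on Hoffman's lemma and the stability of constraint qualifications.

Several other analyses cover the iteration for a fixed DC program. Lu (2012, Theorem 3.4) gives a shorter proof for a larger class of problems, using Robinson's error bound. Dolgopolik (2021) treats cone constraints, and Wang et al. (2026) adapt the original argument to a nonsmooth constraint. These results rely on Slater's condition for a convex subproblem. Tran Dinh and Diehl (2011) take limits in the KKT systems of the subproblems, assuming strong convexity and bounded multipliers. Yurtsever and Sra (2022) bound the optimality gap of a subproblem by a short averaging argument. To reach the first two claims along any of these routes, one must still establish the regularity of the subproblems for small $\varepsilon$, and then control the multipliers as $\varepsilon\searrow0$.

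In this paper we avoid the multipliers and the regularity of the subproblems altogether. We write the Fritz John condition of $(\mathrm P_\varepsilon)$ as one inequality with a weight $\theta\in[0,1]$ on the objective. Every cluster point satisfies it, and its solutions $(\varepsilon,x,\theta)$, including those with $\varepsilon=0$, form a compact set. The first two claims are read off from this set. No error bound, set convergence or KKT theorem is needed, and $X$ may be any compact convex set. Beyond calculus and integration, the proof uses only the separation theorem in $\Re^2$ and the continuity of the gradient of a differentiable convex function.

The ingredients are classical, and our contribution is to combine them so that the intermediate results become unnecessary. Proving the Fritz John condition first is the pattern of feasible direction methods (Topkis and Veinott 1967). Sempere et al. (2024) likewise postpone the constraint qualification for a proximal method. Testing nearby subproblems with a strictly feasible point is a standard device in DC programming (e.g., Pang et al. 2017). The link between constraint qualifications and bounded multipliers is due to Gauvin (1977). Peña-Ordieres et al. (2020) view a smoothed probability as a kernel average and include $\varepsilon=0$ in the parameter range.

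We do not prove the third claim, because it is false. Our counterexample satisfies all assumptions of Hong et al. (2011), and one starting point works for all small $\varepsilon$. It uses the spiral valley suggested by Curry (1944), of which the "Mexican hat" of Absil et al. (2005) is an explicit version. Nonconvergence examples for other algorithms appear in Bolte and Pauwels (2022) and Besançon and Le (2026). We do not revisit the separate results of Hong et al. (2011) on global minimizers and Monte Carlo estimation.

Section 2 gives the assumptions and the smoothed problem. Section 3 proves the first two claims, Section 4 treats the third, and Section 5 concludes. The counterexample is verified in the appendix.

## 2 The Smoothed Problem

Write $c(x,\xi)=\max_i c_i(x,\xi)$ and $F(t,x)=\Pr\{c(x,\xi)\le t\}$. With $p_0(x)=1-F(0,x)$, the chance constraint reads $p_0(x)\le\alpha$. For $\varepsilon>0$, put

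$$g_1(x,\varepsilon)=\mathrm E\{[\varepsilon+c(x,\xi)]^+\},\qquad g_2(x)=\mathrm E\{[c(x,\xi)]^+\},\qquad p_\varepsilon(x)=\frac{g_1(x,\varepsilon)-g_2(x)}{\varepsilon}.$$

As in the original formulation, these expectations are taken to be finite. For $\varepsilon\ge0$, define

$$(\mathrm P_\varepsilon)\qquad \text{minimize } h(x)\quad\text{over}\quad \Omega(\varepsilon)=\{x\in X: p_\varepsilon(x)\le\alpha\}.$$

Thus $(\mathrm P_0)$ is Problem (P).

### 2.1 Assumptions

**Assumption 1.** *The set $X$ is compact and convex. The functions $h$ and $c_i(\cdot,\xi)$, for every $\xi$ in the support, are convex and continuously differentiable on a bounded open set $\mathcal O\supset X$.*

After shrinking $\mathcal O$, we may take it to be convex.

**Assumption 2.** *Each $c_i(\cdot,\xi)$ is Lipschitz on $\mathcal O$, with a random constant $K_i$ of finite mean.*

**Assumption 3.** *At each fixed $x\in\mathcal O$, the function $c(\cdot,\xi)$ is almost surely differentiable.*

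**Assumption 4.** *For some $\delta>0$, the function $F$ is continuously differentiable on $(-\delta,\delta)\times\mathcal O$.*

The last assumption is the constraint qualification. Let $N_X(x)=\{a: a^T(z-x)\le0\text{ for all }z\in X\}$.

**Assumption 5.** *No $x\in X$ satisfies both $p_0(x)=\alpha$ and $-\nabla p_0(x)\in N_X(x)$.*

These are Assumptions 1 to 4 and 6 of Hong et al. (2011). They also assume that $\Omega(0)$ is the closure of $\{x\in X:p_0(x)<\alpha\}$. This follows from the assumptions above: if $p_0(x)=\alpha$, then $\nabla p_0(x)^T(z-x)<0$ for some $z\in X$, and short steps from $x$ toward $z$ are strictly feasible.

### 2.2 Smoothness up to ε = 0

**Lemma 1.** *Under Assumptions 1 to 4, $p_\varepsilon(x)$ and $\nabla p_\varepsilon(x)$ are jointly continuous in $(\varepsilon,x)\in[0,\delta)\times\mathcal O$, and $p_\varepsilon\ge p_0$. The function $g_2$ is convex and continuously differentiable on $\mathcal O$.*

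*Proof.* For real $a$ we have $[\varepsilon+a]^+-a^+=\varepsilon\int_0^1 1_{\{a>-\varepsilon s\}}\,ds$. Taking $a=c(x,\xi)$ and then expectations gives

$$p_\varepsilon(x)=1-\int_0^1F(-\varepsilon s,x)\,ds. \tag{1}$$

This formula also holds at $\varepsilon=0$. The first assertion follows, since $F$ is continuously differentiable and nondecreasing in $t$.

Fix $x\in\mathcal O$. Because $F(\cdot,x)$ is continuous at zero, $c(x,\xi)\ne0$ almost surely. So the convex function $[c(\cdot,\xi)]^+$ is almost surely differentiable at $x$, and it has the integrable Lipschitz constant $\sum_iK_i$. By dominated convergence, its expectation $g_2$ is differentiable at $x$. Finally, a differentiable convex function on an open convex set has a continuous gradient (Rockafellar 1970, Corollary 25.5.1). □

### 2.3 Fritz John Pairs

For $0\le\varepsilon<\delta$, let $\Lambda(\varepsilon)$ be the set of KKT pairs of $(\mathrm P_\varepsilon)$. These are the pairs $(x,\lambda)\in\Omega(\varepsilon)\times[0,\infty)$ with

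$$\lambda[p_\varepsilon(x)-\alpha]=0,\qquad 0\in\nabla h(x)+\lambda\nabla p_\varepsilon(x)+N_X(x).$$

Denote the constraint linearized at $x$ by

$$\ell_\varepsilon(z,x)=p_\varepsilon(x)-\alpha+\nabla p_\varepsilon(x)^T(z-x).$$

We call $(x,\theta)\in\Omega(\varepsilon)\times[0,1]$ a *Fritz John pair* of $(\mathrm P_\varepsilon)$ if

$$\theta\,\nabla h(x)^T(z-x)+(1-\theta)\,\ell_\varepsilon(z,x)\ge0\qquad\text{for all }z\in X. \tag{2}$$

Since $x$ is feasible, the choice $z=x$ forces $(1-\theta)[p_\varepsilon(x)-\alpha]=0$. Given this equality, (2) says exactly that $0\in\theta\nabla h(x)+(1-\theta)\nabla p_\varepsilon(x)+N_X(x)$. Hence Fritz John pairs with $\theta>0$ correspond one-to-one to KKT pairs, through $\lambda=(1-\theta)/\theta$. Assumption 5 says that $\theta=0$ cannot occur when $\varepsilon=0$.

## 3 Convergence of the Approximations

### 3.1 Cluster Points of the Algorithm

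Fix $0<\varepsilon<\delta$. Linearizing $g_2$ at $y$ in the constraint of $(\mathrm P_\varepsilon)$ gives

$$G(x,y)=\frac1\varepsilon\left[g_1(x,\varepsilon)-g_2(y)-\nabla g_2(y)^T(x-y)\right]-\alpha,$$

which is convex in $x$. By Lemma 1 and the identity $g_1(\cdot,\varepsilon)=g_2+\varepsilon p_\varepsilon$, the function $G$ is continuous and

$$G(x,y)\ge p_\varepsilon(x)-\alpha,\qquad G(y,y)=p_\varepsilon(y)-\alpha,\qquad \nabla_xG(y,y)=\nabla p_\varepsilon(y). \tag{3}$$

**Algorithm SCA** (Hong et al. 2011). Start from $x_0\in\Omega(\varepsilon)$. If $x_k$ is a KKT point of $(\mathrm P_\varepsilon)$, stop. Otherwise choose

$$x_{k+1}\in\operatorname{argmin}\{h(x):x\in X,\ G(x,x_k)\le0\}. \tag{4}$$

We regard a run that stops as an eventually constant sequence.

**Lemma 2.** *Let Assumptions 1 to 4 hold and let $0<\varepsilon<\delta$. The iterates are well defined and lie in $\Omega(\varepsilon)$, and $\{h(x_k)\}$ is nonincreasing and convergent. For every cluster point $\bar x$, there is a $\theta$ such that $(\bar x,\theta)$ is a Fritz John pair of $(\mathrm P_\varepsilon)$.*

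*Proof.* If $x_k\in\Omega(\varepsilon)$, then by (3) the compact feasible set of (4) contains $x_k$ and lies in $\Omega(\varepsilon)$. Since $h$ is bounded on $X$, the first assertion follows by induction. The second is immediate for a run that stops, so suppose that the run does not stop. By continuity, $\bar x\in\Omega(\varepsilon)$ and $h(\bar x)=\inf_kh(x_k)$.

We claim that the convex set

$$C=\left\{\left(\nabla h(\bar x)^T(z-\bar x),\ \ell_\varepsilon(z,\bar x)\right):z\in X\right\}\subset\Re^2$$

misses the open negative quadrant. Suppose that some $z\in X$ makes both coordinates negative, and put $y=\bar x+\tau(z-\bar x)$. For small $\tau>0$ we have $y\in X$, $h(y)<h(\bar x)$ and, by (3),

$$G(y,\bar x)=(1-\tau)[p_\varepsilon(\bar x)-\alpha]+\tau\,\ell_\varepsilon(z,\bar x)+o(\tau)<0.$$

Fix such a $y$. By continuity, $G(y,x_k)<0$ for some $k$. Then $h(x_{k+1})\le h(y)<h(\bar x)$, a contradiction.

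A line therefore separates $C$ from the quadrant. Its normal, oriented toward $C$, has nonnegative entries and a nonnegative inner product with every point of $C$. Scaling this normal to $(\theta,1-\theta)$ gives (2). □

### 3.2 The Main Theorem

For sets $A$ and $B$, let $\mathbb D(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, with the value zero if $A$ is empty.

**Theorem 1.** *Under Assumptions 1 to 5, there is an $\varepsilon_0\in(0,\delta)$ for which the following hold.*

*(a) For $0<\varepsilon\le\varepsilon_0$, every run of Algorithm SCA stays in $\Omega(\varepsilon)\subset\Omega(0)$, its objective values are nonincreasing and convergent, and all its cluster points are KKT points of $(\mathrm P_\varepsilon)$.*

*(b) The sets $\Lambda(\varepsilon)$, $0\le\varepsilon\le\varepsilon_0$, are uniformly bounded, and $\lim_{\varepsilon\searrow0}\mathbb D(\Lambda(\varepsilon),\Lambda(0))=0$.*

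*Proof.* Let $Z$ be the set of $(\varepsilon,x,\theta)\in[0,\delta/2]\times X\times[0,1]$ that satisfy $p_\varepsilon(x)\le\alpha$ and (2). By Lemma 1 these are closed conditions, so $Z$ is compact. Consequently, *a closed subset of $Z$ that has no point with $\varepsilon=0$ has no point with $\varepsilon$ sufficiently small.* We use this observation twice.

By Assumption 5, it applies to the subset $\{\theta=0\}$. Hence, for some $\varepsilon_0\in(0,\delta/2]$, we have $\theta>0$ throughout the compact set $Z_0=Z\cap\{\varepsilon\le\varepsilon_0\}$. Together with Lemmas 1 and 2, this proves (a).

The map $(\varepsilon,x,\theta)\mapsto(x,(1-\theta)/\theta)$ is continuous, hence bounded, on $Z_0$. It sends the slice at $\varepsilon$ onto $\Lambda(\varepsilon)$. Given $r>0$, apply the observation to the points of $Z_0$ whose images are at distance at least $r$ from $\Lambda(0)$. It gives $\mathbb D(\Lambda(\varepsilon),\Lambda(0))\le r$ for all small $\varepsilon$, which proves (b). □

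Theorem 1 contains the first two claims of the introduction. In particular, for any $r>0$ and all sufficiently small $\varepsilon$, every cluster point of every run is feasible for (P) and lies within $r$ of a KKT point of (P).

**Remark 1.** The set $Z$ is closed even without Assumption 5. Thus, under Assumptions 1 to 4, every finite limit of KKT pairs as $\varepsilon\searrow0$ belongs to $\Lambda(0)$. This is Theorem 3 of Hong et al. (2011).

## 4 Strictly Convex Objectives

The third claim rests on the last step in the proof of Property 3 of Hong et al. (2011). They show that $x_{k_j}\to\bar x$ implies $x_{k_j+s}\to\bar x$ for each fixed $s$, and infer that $x_k\to\bar x$. However, every sequence whose steps tend to zero has the former property, whether or not it converges.

### 4.1 A Corrected Statement

Strict convexity does force the steps to vanish. The passage from vanishing steps to a connected cluster set is a classical argument (Ostrowski 1966). Tran Dinh and Diehl (2011) state a related result for finitely many KKT points.

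**Theorem 2.** *In the setting of Theorem 1(a), let $h$ be strictly convex on $X$, and put $h^*=\lim_kh(x_k)$. Then $\|x_{k+1}-x_k\|\to0$ and the set of cluster points is connected. If the KKT points of $(\mathrm P_\varepsilon)$ with objective value $h^*$ form a totally disconnected set, for instance a finite or countable one, then $\{x_k\}$ converges to a KKT point.*

*Proof.* We may assume that the run does not stop. The midpoint of $x_k$ and $x_{k+1}$ is feasible for (4), so its objective value is at least $h^*$. Any cluster point $(a,b)$ of the pairs $(x_k,x_{k+1})$ therefore satisfies $h(a)=h(b)=h^*\le h((a+b)/2)$. Strict convexity gives $a=b$, so the steps tend to zero.

Suppose that the cluster set is the union of two nonempty compact sets at distance $3r>0$. Eventually every iterate is within $r$ of one of them and every step is shorter than $r$. The iterates then remain near just one of the two sets, a contradiction. The last assertion follows from Theorem 1(a), since a bounded sequence with a single cluster point converges. □

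### 4.2 A Nonconvergent Example

Fix any $\alpha\in(0,1)$ and put $\rho=-\frac16\log(1-\alpha)$. Write $x=(u,v)\in\Re^2\times\Re$. Let $\xi=(\zeta,\omega)$, where $\zeta$ is uniform on $[-1,1]^2$ and $\omega$ is an independent exponential variable with rate $\rho$. We take $m=1$ and

$$X=[-2,2]^2\times[-5,1],\qquad c(x,\xi)=6+\zeta^Tu-v-\omega. \tag{5}$$

Define

$$\psi(u)=\frac1\rho\log\mathrm E\left[e^{-\rho\zeta^Tu}\right],\qquad w(x)=v+\psi(u).$$

The function $\psi$ is smooth, and $0\le\psi(u)\le\|u\|_1$. Its Hessian is $\rho$ times the covariance matrix of a distribution with a density, and so is positive definite.

Next we define the spiral valley. Let $f(u)=0$ for $\|u\|\le1$. For $\|u\|>1$, let $\varphi$ be the polar angle of $u$, put $s=1/(\|u\|-1)$, and set

$$f(u)=\exp\{-s+2\sin(s-\varphi)\}.$$

Near the unit circle, each derivative of $f$ is bounded by $e^{-s}$ times a polynomial in $s$. Hence $f$ is infinitely differentiable on $\Re^2$. Choose $\eta\in(0,1]$ so small that $\psi+\eta f$ has a positive definite Hessian on $[-3,3]^2$, and let

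$$h(x)=\exp\{w(x)+\eta f(u)\}. \tag{6}$$

**Theorem 3.** *The instance (5)–(6) satisfies Assumptions 1 to 5, and $h$ has a positive definite Hessian on a neighborhood of $X$. There is a point $x_0$ such that, for every sufficiently small $\varepsilon>0$, we have $x_0\in\Omega(\varepsilon)$ and Algorithm SCA started at $x_0$ neither stops nor converges.*

The proof, given in the appendix, shows that $f$ is nonincreasing along the entire polygon through the points $u_k$. The polygon must approach the unit circle, but it cannot converge to a point of the circle without climbing the walls of the valley.

## 5 Conclusion and Future Research

Under Assumptions 1 to 5, the stationarity of cluster points and the convergence of KKT pairs both follow from the compactness of one set of Fritz John triples. Strict convexity of the objective adds vanishing steps and a connected cluster set, but it does not ensure convergence. The objective in our example is smooth and not analytic. It would be useful to find conditions on $h$, the $c_i$ and the distribution of $\xi$ that ensure convergence when the KKT points form a continuum.

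## Appendix: Proof of Theorem 3

We need two properties of the valley.

**Lemma 3.** *The gradient of $f$ does not vanish outside the closed unit disk. There is no continuous path $\gamma:[0,1]\to\Re^2$ with $\|\gamma(0)\|>1\ge\|\gamma(1)\|$ along which $f$ is nonincreasing.*

*Proof.* The first statement follows from $(\partial_s+\partial_\varphi)\log f=-1$.

Suppose that such a path exists. By stopping it when it first meets the disk, we may assume that $\|\gamma(\tau)\|>1$ for $\tau<1$. Choose the polar angle $\varphi(\tau)$ continuously on $[0,1]$. Then $\chi=s-\varphi$ is continuous on $[0,1)$ and tends to $+\infty$, and

$$\log f(\gamma(\tau))=-\chi(\tau)+2\sin\chi(\tau)-\varphi(\tau).$$

For large $n$, let $\tau_n<\tau_n'$ be the first times at which $\chi$ equals $2\pi n$ and $2\pi n+\pi/2$, respectively. Both tend to 1, so

$$\log f(\gamma(\tau_n'))-\log f(\gamma(\tau_n))=2-\frac\pi2-\varphi(\tau_n')+\varphi(\tau_n)\longrightarrow2-\frac\pi2>0.$$

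This contradicts monotonicity. □

*Proof of Theorem 3.*

**Step 1: The assumptions hold.** Take $\mathcal O=(-2.1,2.1)^2\times(-5.1,1.1)$ and $\delta=1/2$. For $x\in\mathcal O$ and a direction $e=(e_u,e_v)$,

$$\frac{e^T\nabla^2h(x)\,e}{h(x)}=\left[e_v+\nabla(\psi+\eta f)(u)^Te_u\right]^2+e_u^T\nabla^2(\psi+\eta f)(u)\,e_u,$$

which is positive unless $e=0$.[^2] The function $c$ is affine in $x$, with a gradient of norm at most $\sqrt3$. Thus Assumptions 1 to 3 hold.

On $\mathcal O$ we have $6+\zeta^Tu-v>0.7>\delta$. For $a\ge0$, the exponential distribution gives $\Pr\{\omega\ge a\}=e^{-\rho a}$ and $\mathrm E\{[a-\omega]^+\}=a-(1-e^{-\rho a})/\rho$. Conditioning on $\zeta$, we obtain

$$F(t,x)=(1-\alpha)e^{\rho(w(x)+t)}\qquad(|t|<\delta),$$

$$g_1(x,\varepsilon)=6+\varepsilon-v-\frac1\rho+\frac1\rho F(-\varepsilon,x)\qquad(0\le\varepsilon<\delta), \tag{7}$$

where $g_1(\cdot,0)=g_2$. This verifies Assumption 4.

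If $x\in X$ and $p_0(x)=\alpha$, then $w(x)=0$, so $v\le0$. We can increase $v$ within $X$, and $\partial p_0/\partial v<0$. This verifies Assumption 5.

**Step 2: The iterates stay in the interior of $X$.** Put $u_0=(1.1,0)$ and $x_0=(u_0,\ \eta e^{-4}-\psi(u_0))\in X$. Fix

$$0<\varepsilon\le\min\{\varepsilon_0,\ \eta e^{-4}\},$$

with $\varepsilon_0$ from Theorem 1. Since $w(x_0)\ge\varepsilon$, Equation (1) gives $x_0\in\Omega(\varepsilon)$. All iterates and cluster points lie in

$$L=\{x\in\Omega(\varepsilon):h(x)\le h(x_0)\}.$$

Let $x\in L$. Since $x\in\Omega(0)$, we have $w(x)\ge0$. Since $f(u_0)\le e^{-8}$, we also have

$$w(x)+\eta f(u)\le\eta(e^{-4}+e^{-8})<\eta e^{-3}.$$

But $f(u)\ge e^{-3}$ whenever $\|u\|\ge2$. It follows that $\|u\|<2$ and $-4\le v=w(x)-\psi(u)<1$. Hence $L$ lies in the interior of $X$.

At a KKT point in $L$, therefore, $\nabla h$ is a multiple of $\nabla p_\varepsilon$, and so of $\nabla w=(\nabla\psi,1)$. Comparing with $\nabla h=h\cdot(\nabla\psi+\eta\nabla f,\,1)$ gives $\nabla f(u)=0$. By Lemma 3,

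$$\text{every KKT point }(u,v)\in L\text{ has }\|u\|\le1. \tag{8}$$

**Step 3: $f$ is nonincreasing on each segment from $u_k$ to $u_{k+1}$.** We use the multiplier rule of John (1948): at a local minimizer of a $C^1$ function subject to one $C^1$ inequality, some nontrivial nonnegative combination of the two gradients vanishes. It applies to (4) because $x_{k+1}$ is interior to $X$. Since $\nabla h\ne0$, the coefficient of the constraint is positive.

Put $A=F(-\varepsilon,x_{k+1})>0$ and $B=F(0,x_k)>0$. By (7), we have $\varepsilon\nabla_xG(x_{k+1},x_k)=A\nabla w(x_{k+1})-B\nabla w(x_k)$. So, for some $\kappa\ge0$,

$$A\nabla w(x_{k+1})-B\nabla w(x_k)+\kappa\left[\nabla w(x_{k+1})+\eta\,(\nabla f(u_{k+1}),0)\right]=0.$$

The last coordinate gives $A+\kappa=B$. With $\sigma=\kappa/B\in[0,1)$ and $\Psi=\psi+\sigma\eta f$, the first two coordinates give

$$\nabla\Psi(u_{k+1})=\nabla\psi(u_k).$$

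If $\sigma=0$, then $u_{k+1}=u_k$ by strict convexity of $\psi$, and there is nothing to prove. Suppose that $\sigma>0$, and put $\Delta=u_{k+1}-u_k$. Both $\psi$ and $\Psi=(1-\sigma)\psi+\sigma(\psi+\eta f)$ are convex on $[-2,2]^2$, so their derivatives in the direction $\Delta$ are nondecreasing along the segment. At each point $u$ of the segment,

$$\sigma\eta\,\nabla f(u)^T\Delta=\nabla\Psi(u)^T\Delta-\nabla\psi(u)^T\Delta\le\nabla\Psi(u_{k+1})^T\Delta-\nabla\psi(u_k)^T\Delta=0.$$

**Step 4: The run neither stops nor converges.** Suppose that it stops at, or converges to, $\bar x=(\bar u,\bar v)$. By Theorem 1(a) and (8), $\|\bar u\|\le1$. Traverse the segment from $u_k$ to $u_{k+1}$ during the time interval $[1-2^{-k},\,1-2^{-k-1}]$, and assign the value $\bar u$ to time 1. This defines a continuous path from $u_0$ to $\bar u$, along which $f$ is nonincreasing by Step 3. Since $\|u_0\|>1$, this contradicts Lemma 3. □

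[^1]: Statement numbers refer to the authors' manuscript, which includes the electronic companion.

[^2]: To make the Hessian positive definite on all of $\Re^3$, multiply $f$ in (6) by a smooth compactly supported function equal to one on $[-3,3]^2$, and choose $\eta$ small enough. The proof is unchanged.
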